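# Variable Selection for Nonparametric Varying-Coefficient Models with a Fixed Number of Subjects

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Selection theory for varying-coefficient models with repeated measurements usually lets the number of subjects grow. We ask how many subjects are needed when the covariates change with time. Suppose that $n$ subjects are measured at $J$ equally spaced times, that the $p$ covariates are processes of Brownian type observed without error, and that at most $s$ coefficient functions are nonzero, each with Hölder smoothness $\alpha$. For fixed $n,p,s$ and $J\to\infty$, one subject is enough, and we find the exact order of the smallest $L_2$ norm at which relevant variables can be selected. With independent Gaussian errors, $\alpha\ge1/2$ and $p>n$, it is
$$J^{-\frac{2\alpha}{4\alpha+1}}\ \text{ if } s<n,\qquad J^{-\frac{\alpha}{2\alpha+1}}\ \text{ if } s=n,\qquad J^{-\frac{\alpha(4\alpha+1)}{2(2\alpha+1)^2}}\ \text{ if } s>n.$$
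If the errors also contain subject-specific curves of smoothness $\gamma\le\alpha$, the order no longer depends on $n$ or $s$, and its exponent has an elbow at $\gamma=\alpha-1/4$.

*Key words and phrases:* Functional response, Infill asymptotics, Minimax selection, Time-dependent covariates.

## 1. Introduction

Varying-coefficient models (Hastie and Tibshirani, 1993) describe covariate effects that change over the course of a study. For densely measured subjects we consider
$$y_i(t_j)=x_i(t_j)^T\beta(t_j)+Z_i(t_j)+\sigma e_{ij},\qquad t_j=j/J,\quad 0\le j\le J,\quad 1\le i\le n, \tag{1.1}$$
where $x_i(t)\in\mathbb R^p$, $Z_i$ is an unobserved subject-specific curve and $e_{ij}$ is measurement error. The aim is to recover $S=\{k:\beta_k\ne0\}$.

Wang and Li (2007) extended the group SCAD (gSCAD) procedure of Wang, Chen and Li (2007) from time-independent covariates to covariate processes, and proved its oracle property; see also Wang, Li and Huang (2008). In a balanced design with $L_n$ basis functions, their stochastic error bound is $(L_n/n)^{1/2}$, so their theory needs $n\to\infty$. With time-independent covariates, some lower bound on $n$ is unavoidable, because $n$ linear equations cannot determine more than $n$ functions. With covariate processes this obstruction may disappear. In the simulation of Wang and Li, the irrelevant covariates and the curves $Z_i$ are Ornstein–Uhlenbeck processes, and such paths fluctuate at every scale. This raises the question of whether selection is possible with fewer subjects than relevant variables, and at what cost.

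Minimax theory is available for estimation in sparse varying-coefficient models with many independent observations or subjects (Klopp and Pensky, 2015; Law and Ritov, 2021). In regular designs, detection and selection of a smooth component take place at Ingster's testing rate (Ingster and Suslina, 2003; Fan, Zhang and Zhang, 2001; Butucea and Stepanova, 2017). The closest work on a single trajectory comes from econometrics and spatial statistics. Phillips, Li and Gao (2017) showed that several integrated regressors make the kernel design matrix degenerate, and derived direction-dependent rates for kernel estimators. Datta and Stein (2025) studied when a constant slope can be estimated from one realization, using local averaging and differencing. In high-frequency regression, Kim and Shin (2022) estimate sparse integrated coefficients, and Kolokolov and Yu (2026) prove selection consistency for a nonconvex group penalty. To our knowledge, the minimax signal strength for selection in (1.1) with bounded $n$ has not been determined.

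We determine it for covariates of Brownian type. When $Z_i=0$, $\alpha\ge1/2$ and $p>n$, there are three regimes. With more subjects than relevant variables, Ingster's rate applies. When the two numbers are equal, the threshold becomes the *estimation* rate of Stone (1982). With fewer subjects a third exponent appears. Our lower bounds apply to every procedure, including gSCAD with any tuning.

Section 2 describes the selection rules, and Section 3 states their properties and the matching lower bounds. Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Selection Using Local Differencing and Cross-Products

Let $\alpha$ and $\gamma\le\alpha$ be the smoothness indices of $\beta$ and $Z_i$, defined precisely in Section 3. Put $\nu=\alpha$ in the model without subject curves, and $\nu=\gamma$ otherwise. Let $r=\lceil\alpha\rceil-1$. Polynomials have degree at most $r$ unless stated otherwise. Define
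$$m=\lfloor J^{2\nu/(2\nu+1)}\rfloor,\quad R=p(r+1)+16,\quad h=2R(r+3)m/J,\quad K=\lfloor1/h\rfloor,$$
so that $m\asymp Jh\asymp h^{-2\nu}$.

The *blocks* are the intervals $(\tau_b,\tau_b+h]$, where $\tau_b=bh$ and $0\le b<K$. Each is cut into $2R$ *windows* of equal length. For a window $A$ with left endpoint $t_A$, set
$$\mathcal F_Ag=\frac1m\sum_{j=1}^m\sum_{l=0}^{r+2}(-1)^l\binom{r+2}{l}\,g\Big(t_A+\frac{lm+j}{J}\Big).$$
This filter annihilates polynomials of degree at most $r+1$. It suppresses smooth functions but retains Brownian fluctuations. Filters of this kind are familiar from pre-averaging (Jacod *et al.*, 2009) and from Datta and Stein (2025).

### 2.1. Algorithm

*Step 1.* For subject $i$ and block $b$, let $\hat q_{ib}$ minimize $\sum_A\{\mathcal F_A(y_i-x_i^Tq)\}^2$ over $\mathbb R^p$-valued polynomials $q$, where the sum is over the first $R$ windows. Define $\hat q'_{ib}$ in the same way from the last $R$ windows. Let $V_k,V_k'\in\mathbb R^K$ have as entries the $k$th coordinates of $\hat q_{1b}(\tau_b)$ and $\hat q'_{1b}(\tau_b)$.

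*Step 2.* On the last window of block $b$, take weights $\omega_j=O(1/m)$ such that $\sum_j\omega_jq(t_j)=q(\tau_b)$ for every polynomial $q$. They are obtained by averaging $m$ Lagrange extrapolation formulas, each with $r+1$ nodes spaced $m/J$ apart. Put
$$Y_{ib}=\sum_j\omega_j\big[y_i(t_j)-\{x_i(t_j)-x_i(\tau_b)\}^T\hat q'_{ib}(t_j)\big].$$
This estimates $\mu_{ib}=x_i(\tau_b)^T\beta(\tau_b)+Z_i(\tau_b)$.

*Step 3.* Apply one of the three rules below. Write $X(t)$ for the $n\times p$ covariate matrix and $X_T(t)$ for its columns in a set $T$. On $\mathbb R^K$ use $\langle u,v\rangle=K^{-1}\sum_bu_bv_b$, with norm $\|\cdot\|_K$.

**Rule I.** This rule does not need Steps 1 and 2. For $|T|<n$, let $\Pi_T(t)$ project $\mathbb R^n$ onto the orthogonal complement of the columns of $X_T(t)$. Let $\mathcal L_T$ be the space of vectors $(\Pi_T(t_j)X(t_j)q(t_j))_j$, where $q$ is piecewise polynomial on $\lceil1/\ell\rceil$ equal intervals. With $y$ the vector of all responses, set
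$$W_T=\sigma^{-2}|\mathrm{proj}_{\mathcal L_T}y|^2-\dim\mathcal L_T.$$
Select the intersection of all $T$ with $W_T\le J\lambda^2$. If there is no such $T$, select all variables.

**Rule II.** For $|T|=n-1$, let $A_T\in\mathbb R^K$ have entries $\det[X_T(\tau_b),(Y_{ib})_{i\le n}]$. With the convention $0/0=0$, select $k$ if
$$D_k=\max_{|T|=n-1}\frac{|\langle V_k,A_T\rangle|}{\|A_T\|_K}>\lambda.$$

**Rule III.** Split the block indices into consecutive groups of sizes between $L=\lceil\ell/h\rceil$ and $2L$. Let $P$ be the orthogonal projection onto vectors that, within each group, have the form $q_0(\tau_b)+x_1(\tau_b)^Tq(\tau_b)$ with $q_0$ and $q$ polynomial. With $P^\perp=I-P$ and $Y_1=(Y_{1b})_b$, define
$$Q_k=\langle V_k,PV_k'\rangle,\qquad Q_k^\perp=\langle V_k,P^\perp Y_1\rangle.$$
Select $k$ if $Q_k^*=|Q_k|+|Q_k^\perp|\,1\{\nu>\alpha-1/4\}$ exceeds $\lambda^2$.

*Remark 1.* The vector $V_k$ measures $\beta_k$ with effective sample size $m$. When $|S|\le n$ and $Z_i=0$, a suitable determinant eliminates the other relevant variables and provides a template for $\beta_k$. Rule II matches $V_k$ against this template. When $|S|>n$ the other variables cannot be eliminated, but the fine-scale part of the response is still a partial template. This is the role of $Q_k^\perp$. Rule III uses only one subject.

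### 2.2. Selection of tuning parameters

For Rule I take $\ell=J^{-2/(4\alpha+1)}$. For Rule III take
$$\ell=m^{-2/\kappa},\qquad\kappa=\max(4\nu+2,\,4\alpha+1), \tag{2.1}$$
so that $\ell/h\to\infty$. The level $\lambda$ must lie between the threshold $\rho_J^*$ of Section 3 and the minimal signal size $\rho$, in the sense that
$$\lambda/\rho_J^*\to\infty,\qquad\rho/\lambda\to\infty. \tag{2.2}$$

## 3. Large-sample Properties

Let $n\ge1$, $1\le s\le p$ and $\sigma,M>0$ be fixed, and let $J\to\infty$. Let $\mathcal H(\alpha,M)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,r$ are bounded by $M$ and satisfy $|f^{(r)}(t)-f^{(r)}(t')|\le M|t-t'|^{\alpha-r}$, with $r=\lceil\alpha\rceil-1$. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable.

*Assumption 1:* The law of $x=(x_1,\dots,x_n)$ does not depend on $J$ and is absolutely continuous with respect to a law $\mathbb W$ under which $x_i=x_i(0)+\Sigma^{1/2}B_i$. Here $\Sigma$ is positive definite, and the standard normal vectors $x_i(0)$ and standard Brownian motions $B_i$ are all independent.

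*Assumption 2:* The $e_{ij}$ are independent $N(0,1)$ variables, and $x$, $e$ and $Z$ are independent.

*Assumption 3:* Every $\beta_k$ belongs to $\mathcal H(\alpha,M)$, and $|S|\le s$.

*Assumption 4:* The $Z_i$ are i.i.d. For every $\tau$ there is a random polynomial $z_{i\tau}$, determined by $Z_i$, such that $\|Z_i(t)-z_{i\tau}(t)\|_8\le M|t-\tau|^\gamma$ for all $t$.

By Girsanov's theorem, Assumption 1 covers nondegenerate stationary Ornstein–Uhlenbeck covariates, which may be correlated. Assumption 4 covers curves with paths in $\mathcal H(\gamma,M)$, and Ornstein–Uhlenbeck curves when $\gamma=1/2$ and $M$ is large enough.

Define the minimax selection error
$$\mathcal R_J(\rho)=\inf_{\hat S}\sup\Pr(\hat S\ne S).$$
The supremum is over all $\beta$ satisfying Assumption 3 with $\|\beta_k\|_{L_2}\ge\rho$ for $k\in S$. In Theorem 2 it is also over all laws of $Z$ satisfying Assumption 4. We call $\rho_J^*$ a *selection threshold* if $\mathcal R_J(\rho)\to0$ whenever $\rho/\rho_J^*\to\infty$, and $\liminf\mathcal R_J(\rho)>0$ whenever $\rho/\rho_J^*\to0$.

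**Theorem 1.** *Suppose that Assumptions 1–3 hold, $Z_i=0$ and $\alpha\ge1/2$. The selection threshold is*

*(a) $\rho_J^*=J^{-2\alpha/(4\alpha+1)}$ if $s<n$ or $p\le n$;*

*(b) $\rho_J^*=J^{-\alpha/(2\alpha+1)}$ if $s=n<p$;*

*(c) $\rho_J^*=J^{-\alpha(4\alpha+1)/\{2(2\alpha+1)^2\}}$ if $s>n$.*

*Under (2.2), Rules I, II and III, respectively, are uniformly consistent. Part (c) holds for every $\alpha>0$.*

**Theorem 2.** *Suppose that Assumptions 1–4 hold with $0<\gamma\le\alpha$. For every $n\ge1$ and $1\le s\le p$, the selection threshold is*
$$\rho_J^*=\begin{cases}J^{-\frac{\gamma}{2\gamma+1}\cdot\frac{4\alpha}{4\alpha+1}},&\gamma\le\alpha-1/4,\\[2mm] J^{-\frac{\gamma}{2\gamma+1}\cdot\frac{4\gamma+1}{4\gamma+2}},&\alpha-1/4<\gamma\le\alpha.\end{cases}$$
*Under (2.2), Rule III is uniformly consistent.*

The first line is Ingster's rate for a sample of size $m$. The second line, and Theorem 1(c), are polynomially smaller than that rate. Thus, reducing the data to a regression with effective sample size $m$ loses information in these cases.

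Setting $\alpha=2$, which corresponds to the bounded second derivatives considered by Wang and Li (2007), gives the following.

**Corollary 1.** *Suppose that Assumptions 1–3 hold with $\alpha=2$ and $p>n$. If $Z_i=0$, the threshold is $J^{-4/9}$, $J^{-2/5}$ or $J^{-9/25}$ according as $s<n$, $s=n$ or $s>n$. Under Assumption 4 with $\gamma=1/2$, it is $J^{-2/9}$ for every $n$.*

## 4. Discussion

Rough time-dependent covariates can take the place of replication across subjects. In Theorem 1, the exponent is governed by whether the number of subjects exceeds, equals or falls below the number of relevant variables. Under the conditions of Theorem 2, adding a bounded number of subjects does not change it.

The results concern rates and not sharp constants. They use a regular grid, fixed $p$, error-free covariates, and known smoothness, sparsity bound and (for Rule I) $\sigma$. The constant $R$ was chosen for the proofs, and we report no numerical study. The lower bound in Theorem 2 is for a class of error laws and is not claimed for any single member. We have not determined the threshold in case (b) for $\alpha<1/2$, or for classes of subject curves smoother than the coefficients.

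## References

Butucea C and Stepanova N (2017): Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics*, 11: 2321–2357.

Datta A and Stein ML (2025): Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Fan J, Zhang C and Zhang J (2001): Generalized likelihood ratio statistics and Wilks phenomenon. *Annals of Statistics*, 29: 153–193.

Hastie T and Tibshirani R (1993): Varying-coefficient models. *Journal of the Royal Statistical Society B*, 55: 757–796.

Ingster YI and Suslina IA (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Jacod J, Li Y, Mykland PA, Podolskij M and Vetter M (2009): Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications*, 119: 2249–2276.

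Kim D and Shin M (2022): High-dimensional time-varying coefficient estimation. arXiv:2202.08419.

Klopp O and Pensky M (2015): Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Annals of Statistics*, 43: 1273–1299.

Kolokolov A and Yu S (2026): Realized regularized regressions. arXiv:2604.23023.

Law M and Ritov Y (2021): High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426.

Phillips PCB, Li D and Gao J (2017): Estimating smooth structural change in cointegration models. *Journal of Econometrics*, 196: 180–195.

Stone CJ (1982): Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10: 1040–1053.

Wang L, Brown LD, Cai TT and Levine M (2008): Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36: 646–664.

Wang L, Chen G and Li H (2007): Group SCAD regression analysis for microarray time course gene expression data. *Bioinformatics*, 23: 1486–1494.

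Wang L and Li H (2007): Variable selection for nonparametric varying-coefficient models for analysis of repeated measurements. *UPenn Biostatistics Working Papers*, Paper 20.

Wang L, Li H and Huang JZ (2008): Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. *Journal of the American Statistical Association*, 103: 1556–1569.

# Appendix

## Appendix A. Lemmas and proofs

Constants $c,C$ and stochastic orders are uniform in $\beta$ and in the law of $Z$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. If $\phi$ is the density in Assumption 1, then for every event $F$ and $u>0$,
$$\Pr(F)\le u\Pr\nolimits_{\mathbb W}(F)+E_{\mathbb W}[\phi\,1\{\phi>u\}].$$
Hence uniform $O_p$ and $o_p$ statements transfer from $\mathbb W$ to the actual law. We compute moments under $\mathbb W$.

We use two elementary facts. Let $f=(\beta_k(\tau_b))_b$. Polynomial interpolation at $r+1$ neighbouring grid points gives
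$$\|\beta_k\|_{L_2}\le C(\|f\|_K+h^\alpha), \tag{A.1}$$
and the same holds on the grid $(t_j)$ with $1/J$ in place of $h$. Also, for $N\sim N(0,1)$ and constants $a\ne0$ and $a'$,
$$\Pr(|aN+a'|\le\epsilon|a|)\le\epsilon. \tag{A.2}$$

Let $\bar x$ interpolate $x$ linearly between window endpoints. Put $\mathcal G=\sigma(\bar x,Z)$ and $\Xi=1+\sup_t|\bar x(t)|$. Every moment of $\Xi$ is bounded in $J$.

**Lemma 1.** *Under $\mathbb W$, for large $J$:*

*(i) $V_k=f+\bar\xi+\xi$, where $\bar\xi$ is nonrandom and $\max_b|\bar\xi_b|\le Ch^\nu$. Given $\mathcal G$, the $\xi_b$ are independent, centered and jointly independent of $(V',Y)$. Their conditional variances satisfy $E(v_b^2\mid\bar x)\le C\Xi^4h^{4\nu-2}$. If $Z=0$, then $v_b\le C\Xi^2h^{2\nu-1}$. There is a decomposition $V_k'=f+\bar\xi'+\xi'$ with the same bounds, whose $\xi_b'$ are conditionally independent and centered.*

*(ii) $\|Y_{ib}-\mu_{ib}\|_4\le Ch^\nu$.*

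*Proof.* Fix a subject and a half-block, and drop the subject index. On each window, $x^\circ=x-\bar x$ is a Brownian bridge. These bridges are independent of one another and of $\mathcal G$. This gives the independence assertions, because different half-blocks use different bridges and different measurement errors.

Write $q(t)=\sum_{a\le r}\theta_a\{(t-\tau_b)/h\}^a$, with $\theta\in\mathbb R^d$ and $d=p(r+1)$. Since $\mathcal F_A(\bar x^Tq)=0$,
$$\mathcal F_A(x^Tq)=\mathcal F_A(x^{\circ T}q)=h^{1/2}u_A^T\theta,$$
where the $u_A$ are independent centered Gaussian vectors.

After the block is rescaled to unit length, $u_A^T\theta$ is a Riemann sum for $\int_Aw\,q^T\Sigma^{1/2}B^\circ$. Here $B^\circ$ is a Brownian bridge on $A$ and $w$ is a step function without zeros. The integral has positive variance for $q\ne0$, because the covariance operator of a bridge is injective. There are only $2R$ window positions, so $\mathrm{cov}(u_A)\succeq cI$ for large $m$.

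Let $U$ have rows $u_A^T$, and put $U^+=(U^TU)^{-1}U^T$. Then $|U^+|^2$ is the sum of the inverse squared distances from each column to the span of the others. Given the other columns, a column has independent Gaussian entries with variances at least $c$. Its projection onto their orthogonal complement, which has dimension $R-d+1=17$, therefore has a bounded density. It follows that $\|U^+\|_{16}\le C$.

Let $q_b$ be the Taylor polynomial of $\beta$ at $\tau_b$, with coefficient vector $\theta$. Then
$$\hat\theta-\theta=h^{-1/2}U^+(\eta^{(1)}+\eta^{(2)}+\eta^{(3)}),$$
where
$$\eta_A^{(1)}=\mathcal F_A\{x^{\circ T}(\beta-q_b)\},\quad\eta_A^{(2)}=\mathcal F_A\{\bar x^T(\beta-q_b)+Z\},\quad\eta_A^{(3)}=\sigma\mathcal F_Ae.$$
We have $\|\eta^{(1)}\|_{16}\le Ch^{\alpha+1/2}$ and $\|\eta^{(2)}\|_8+\|\eta^{(3)}\|_8\le Ch^\nu$. The matrix $U$ is independent of $(\mathcal G,e)$ and has the same law as $-U$. Thus the last two terms have conditional mean zero given $\mathcal G$. The first has a nonrandom conditional mean of order $h^\alpha$. Moreover,
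$$\|\hat\theta-\theta\|_8\le Ch^{\nu-1/2},\qquad v_b\le Ch^{-1}\Big\{\Xi^2h^{2\nu}+\sum_A(\mathcal F_AZ)^2\Big\}.$$
Since $Z$ is independent of $\bar x$ and $\|\mathcal F_AZ\|_8\le Ch^\nu$, part (i) follows.

For (ii), the bracket in Step 2 equals
$$x(\tau_b)^T\beta(t_j)+Z(t_j)+\sigma e_j+\{x(t_j)-x(\tau_b)\}^T(\beta-\hat q'_b)(t_j).$$
By polynomial reproduction and $\sum\omega_j^2\le C/m$, the weighted sum of the first three terms differs from $\mu_b$ by $O(h^\nu)$ in $L_4$. By Hölder's inequality, the last term has $L_4$ norm at most $Ch^{1/2}h^{\nu-1/2}$. □

Let $\pi_0(z)\propto(1-z^2)_+^8$, and let $H(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_{L_2}$.

**Lemma 2.** *Let $\pi$ be a finite product of densities, each equal to $\pi_0$ or standard normal. Let $\pi_\Delta$ be its translate by $\Delta$, and let $\pi^{\mathcal A}$ be its image under $I+\mathcal A$. For an absolute constant $C$,*
$$H\Big(\pi,\frac{\pi_\Delta+\pi_{-\Delta}}2\Big)\le C|\Delta|^2,\qquad H(\pi,\pi^{\mathcal A})\le C|\mathcal A|\quad\text{if }|\mathcal A|\le1/2.$$

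*Proof.* The coordinate scores $\chi_a$ are independent and centered, with $E\chi_a^4+E(\chi_a')^2\le C$. Also $\pi^{1/2}$ is $C^2$ and $\pi^{1/4}$ is $C^1$. With $\chi=\sum_a\Delta_a\chi_a$, so that $\|\chi\|_4\le C|\Delta|$, we have
$$\partial_\Delta^2\pi^{1/2}=\Big(\frac{\chi^2}4+\frac12\sum_a\Delta_a^2\chi_a'\Big)\pi^{1/2},\qquad\partial_\Delta\pi^{1/4}=\frac\chi4\pi^{1/4}.$$
Put $g_\pm=\pi_{\pm\Delta}^{1/2}$. Taylor's formula gives
$$\|(g_++g_-)/2-\pi^{1/2}\|_{L_2}\le C|\Delta|^2,\qquad\|g_+^{1/2}-g_-^{1/2}\|_{L_4}\le C|\Delta|.$$
The first assertion now follows from
$$0\le\Big(\frac{g_+^2+g_-^2}2\Big)^{1/2}-\frac{g_++g_-}2\le\frac12(g_+^{1/2}-g_-^{1/2})^2.$$

For the second, consider the path $\pi^{t\mathcal A}$, $0\le t\le1$. Its score in $t$, evaluated at $(I+t\mathcal A)z$ with $z\sim\pi$, is
$$-\sum_{a,b}\mathcal B_{ab}\{\chi_a(z_a)z_b+1_{a=b}\},\qquad\mathcal B=(I+t\mathcal A)^{-1}\mathcal A.$$
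The terms in braces are centered and have bounded variances. They are uncorrelated for different unordered pairs $\{a,b\}$. The Fisher information is therefore at most $C|\mathcal B|^2\le4C|\mathcal A|^2$. Integrating its square root over $t$ proves the claim. □

Let $\psi$ be the cardinal B-spline of order $\bar r=r+3$, supported on $[0,\bar r]$. Given $\ell\in[h,1]$, put $\delta_a=2^{-a}\ell$ for $0\le a\le\bar a$, where $h/2<\delta_{\bar a}\le h$. For a fixed $\epsilon_0>0$, define
$$\psi_{al}(t)=\psi(t/\delta_a-l),\qquad w_0=\epsilon_0\ell^\nu,\qquad w_a=\epsilon_0(h\delta_a)^{\nu/2}\quad(a\ge1).$$
A sum $\sum_{a,l}w_a\zeta_{al}\psi_{al}$ with $|\zeta_{al}|\le1$ lies in $\mathcal H(\nu,C\epsilon_0)$. Indeed, level $a$ has Hölder norm at most $Cw_a\delta_a^{-\nu}$, and these bounds sum to at most $C\epsilon_0$.

**Lemma 3.** *Let $u$ be a random vector or matrix function and $\Omega$ an event such that $\|1_\Omega\{u(t)-u(t')\}\|_4\le C|t-t'|^{1/2}$ on the support of $\psi_{al}$. Then*
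$$u\psi_{al}=u(l\delta_a)\psi_{al}+\sum_{a<a'\le\bar a}\sum_{l'}d_{a'l'}\psi_{a'l'}+\varrho,$$
*where every function on the right is supported within the support of $\psi_{al}$, and*
$$\Big\|1_\Omega\Big\{\sum_{a',l'}\frac{|d_{a'l'}|^2}{w_{a'}^2}+\sum_j|\varrho(t_j)|^2\Big\}\Big\|_2\le Cm\delta_a.$$

*Proof.* The refinement relation is $\psi_{al}=\sum_{v=0}^{\bar r}c_v\psi_{a+1,2l+v}$, with $c_v=2^{1-\bar r}\binom{\bar r}{v}$. The even and the odd $c_v$ each sum to one. Iteration gives $\psi_{al}=\sum_{l'}c_{a'l'}\psi_{a'l'}$ with $0\le c_{a'l'}\le1$. At most $C\delta_a/\delta_{a'}$ terms are nonzero, and all have the required support.

Put $F_{a'}=\sum_{l'}c_{a'l'}u(l'\delta_{a'})\psi_{a'l'}$, so that $F_a=u(l\delta_a)\psi_{al}$. The level-$a'$ coefficients of $F_{a'}-F_{a'-1}$ are
$$d_{a'l'}=\sum_{l''}c_{a'-1,l''}\,c_{l'-2l''}\{u(l'\delta_{a'})-u(l''\delta_{a'-1})\}.$$
The two time points in each nonzero term are within $\bar r\delta_{a'}$ of each other. Hence $\|1_\Omega d_{a'l'}\|_4\le C\delta_{a'}^{1/2}$. Similarly,
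$$\varrho(t)=u(t)\psi_{al}(t)-F_{\bar a}(t)=\sum_{l'}c_{\bar al'}\{u(t)-u(l'\delta_{\bar a})\}\psi_{\bar al'}(t)$$
satisfies $\|1_\Omega\varrho(t)\|_4\le Ch^{1/2}$. By Minkowski's inequality, the required norm is at most
$$C\delta_a\sum_{a'>a}(h\delta_{a'})^{-\nu}+CJ\delta_ah\le Cm\delta_a.\qquad\square$$

## Appendix B. Proof of Theorems 1 and 2: upper bounds

Assume (2.2). Since $p$ is fixed, it suffices to treat each variable or subset separately.

**Theorem 1(c) and Theorem 2.** In both cases $\rho_J^{*2}\asymp h^{2\nu}\ell^{-1/2}$, with $\ell$ given by (2.1). The projection $P$ is determined by $\bar x$ and is block diagonal over the groups. Each diagonal block has bounded rank, so $\mathrm{rank}\,P\le C/\ell$. Taylor expansion gives $\|P^\perp f\|_K\le C\ell^\alpha$.

By Lemma 1,
$$E\{\langle\xi,P(f+\bar\xi')\rangle^2\mid\bar x\}\le C\Xi^2h^{2\nu}(\|Pf\|_K+h^\nu)^2,$$
and the same bound holds with primed and unprimed terms exchanged. Also
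$$E\{\langle\xi,P\xi'\rangle^2\mid\bar x\}=K^{-2}\sum_{b,b'}P_{bb'}^2E(v_bv'_{b'}\mid\bar x)\le C\Xi^4h^{4\nu}/\ell.$$
Therefore
$$Q_k=\|Pf\|_K^2+O_p(h^\nu)\|Pf\|_K+O_p(\rho_J^{*2}). \tag{B.1}$$
If $\nu\le\alpha-1/4$, then $\ell^\alpha\asymp\rho_J^*$, so $\|P^\perp f\|_K=O(\rho_J^*)$.

Now suppose that $\nu>\alpha-1/4$. Then $h^\nu\ell^\nu\asymp\rho_J^{*2}$. Within each group, subtract from $Y_{1b}$ the quantity $x_1(\tau_b)^Tq(\tau_b)+z_{1\tau}(\tau_b)$, where $\tau$ is the group's first grid point and $q$ is the Taylor polynomial of $\beta$ at $\tau$. The resulting vector $\mathcal E$ satisfies $P^\perp\mathcal E=P^\perp Y_1$ and $\|\mathcal E_b\|_4\le C\ell^\nu$.

For $b$ in a group $\mathcal I$,
$$(P^\perp\mathcal E)_b^2\le2\mathcal E_b^2+2P_{bb}\sum_{b'\in\mathcal I}\mathcal E_{b'}^2.$$
Conditioning on $\bar x$ and using $\sum_{b\in\mathcal I}P_{bb}\le C$ gives $\|\sum_{b\in\mathcal I}v_bP_{bb}\|_2\le Ch^{2\nu-1}$. The Cauchy–Schwarz inequality then yields
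$$E\langle\xi,P^\perp Y_1\rangle^2=K^{-2}E\sum_bv_b(P^\perp\mathcal E)_b^2\le Ch^{2\nu}\ell^{2\nu}.$$
The terms $\langle\bar\xi,P^\perp\mathcal E\rangle$ and $\langle P^\perp f,Y_1-\mu_1\rangle$ are also $O_p(h^\nu\ell^\nu)$. Hence
$$Q_k^\perp=\langle f,P^\perp\mu_1\rangle+O_p(\rho_J^{*2}). \tag{B.2}$$

Condition on $Z$, on all increments of $x$, and on all initial values except $x_{1k}(0)$. Changing $x_{1k}(0)$ does not change $P$, because the range of $P$ contains the groupwise polynomials. It changes $\mu_1$ by the corresponding multiple of $f$. Thus $\langle f,P^\perp\mu_1\rangle$ is affine in the standard normal variable $x_{1k}(0)$, with slope $\|P^\perp f\|_K^2$. By (A.2),
$$\|P^\perp f\|_K^2\le O_p(1)\,|\langle f,P^\perp\mu_1\rangle|.$$

In either range of $\nu$, we obtain $Q_k^*=O_p(\rho_J^{*2})$ when $\beta_k=0$. In general, (A.1), (B.1) and (B.2) give
$$\|\beta_k\|_{L_2}^2\le O_p(1)\,(Q_k^*+\rho_J^{*2}).$$
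Together with (2.2), this proves that Rule III is consistent.

**Theorem 1(b).** Here $\rho_J^*\asymp h^\alpha$. Given $\mathcal G$, each $A_T$ is independent of $\xi$. Since $Z=0$, Lemma 1 gives
$$|\langle V_k-f,A_T\rangle|/\|A_T\|_K=O_p(h^\alpha).$$
In particular $D_k=O_p(h^\alpha)$ for $k\notin S$.

For $k\in S$, choose $T\supseteq S\setminus\{k\}$ with $|T|=n-1$ and $k\notin T$. Put $\Delta_b=\det[X_T(\tau_b),X_{\{k\}}(\tau_b)]$. By Lemma 1(ii), $A_T$ differs from $(\Delta_bf_b)_b$ by $O_p(h^\alpha)$ in $\|\cdot\|_K$. By (A.1), $\|f\|_K\ge c\rho$ for large $J$, and $\rho/h^\alpha\to\infty$. Hence
$$\|A_T\|_K=O_p(\|f\|_K),\qquad\langle f,A_T\rangle=K^{-1}\sum_b\Delta_bf_b^2+o_p(\|f\|_K^2).$$
Condition on all increments and on all initial values except the $n$ diagonal entries of $[X_T(0),X_{\{k\}}(0)]$. The last sum is affine in each of these entries, and the coefficient of their product is $\|f\|_K^2$. Applying (A.2) successively $n$ times shows that its absolute value exceeds $\epsilon^n\|f\|_K^2$ with probability at least $1-n\epsilon$. Thus $\|f\|_K\le O_p(1)D_k$, and Rule II is consistent.

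**Theorem 1(a).** Given $x$, the variable $W_T+\dim\mathcal L_T$ is chi-square with $O(1/\ell)$ degrees of freedom and some noncentrality $\Lambda_T$. Since $\ell^{-1/2}=J\rho_J^{*2}$,
$$W_T=\Lambda_T+O_p(\Lambda_T^{1/2}+J\rho_J^{*2}).$$
If $T\supseteq S$, then $\Lambda_T=0$.

Otherwise take $k\in S\setminus T$. The projection $\Pi_T(t_j)$ has positive rank and is independent of $X_{\{k\}}(0)$. By (A.2), whenever $\beta_k(t_j)\ne0$,
$$\Pr\{|\Pi_T(t_j)X(t_j)\beta(t_j)|\le\epsilon|\beta_k(t_j)|\}\le\epsilon.$$
Apply Markov's inequality with weights $\beta_k(t_j)^2$. With probability at least $1-2\epsilon$,
$$\sum_j|\Pi_T(t_j)X(t_j)\beta(t_j)|^2\ge\frac{\epsilon^2}2\sum_j\beta_k(t_j)^2\ge c\epsilon^2J\rho^2,$$
where the last step uses (A.1). The vector $(\Pi_T(t_j)X(t_j)\beta(t_j))_j$ lies within $O_p(J^{1/2}\ell^\alpha)=O_p(J^{1/2}\rho_J^*)$ of $\mathcal L_T$. Hence $J\rho^2\le O_p(1)\Lambda_T$.

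With probability tending to one, the sets accepted by Rule I are therefore exactly those with $T\supseteq S$ and $|T|<n$. If $|S|<n$, their intersection is $S$. The only other possibility in (a) is $|S|=n=p$, when no set is accepted and the rule again returns $S$. □

## Appendix C. Proof of Theorems 1 and 2: lower bounds

Assume $\rho/\rho_J^*\to0$. We construct priors that are independent of $x$, and reveal the entire covariate paths to the statistician. Random signs on disjoint bumps are Ingster's device. Masking a signal by a random nuisance function is also familiar; see, for example, Wang, Brown, Cai and Levine (2008). Here the mask must act at every scale between $h$ and $\ell$.

**Theorem 1(c) and Theorem 2.** For Theorem 1(c), let $X_0=X_{\{1,\dots,n\}}$ and $x_*=X_{\{n+1\}}$. For Theorem 2, let $X_0=I_n$ and $x_*=X_{\{1\}}$.

Fix $\epsilon>0$. The matrix $X_0(0)$ is almost surely invertible and the paths are continuous. We can thus choose $t_0>0$ and $C_0\geq1$ so that
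$$\Omega=\Big\{\sup_{t\le t_0}\big(|x(t)|+|X_0(t)^{-1}|\big)\le C_0\Big\}$$
has probability at least $1-\epsilon$ under the actual law. On $\Omega$, the function $u=X_0^{-1}x_*$ is bounded and satisfies $|u(t)-u(t')|\le C|x(t)-x(t')|$ for $t,t'\le t_0$. Lemma 3 therefore applies under $\mathbb W$.

Take $\ell$ from (2.1). Let $I_b=[b\bar r\ell,(b+1)\bar r\ell]$ for $0\le b<\lfloor t_0/(\bar r\ell)\rfloor$, and let $\psi_b=\psi_{0,b\bar r}$. Define
$$g=\sum_b\ \sum_{(a,l):\,\mathrm{supp}\,\psi_{al}\subset I_b}w_a\zeta_{al}\psi_{al},\qquad f_\theta=\eta\sum_b\theta_b\psi_b. \tag{C.1}$$
The vectors $\zeta_{al}\in\mathbb R^n$ have independent entries with density $\pi_0$, and the $\theta_b$ are independent uniform signs.

Choose $\epsilon_0$ so that each component of $g$ lies in $\mathcal H(\nu,M/4)$. Choose $\eta\asymp\rho$ so that $\|f_\theta\|_{L_2}=\rho$. Since $\rho_J^*\le C\ell^\alpha$, we have $f_\theta\in\mathcal H(\alpha,M)$ for large $J$.

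- For Theorem 1(c), set $\beta_k=M/2+g_k$ for $k\le n$, and compare $\beta_{n+1}=0$ with $\beta_{n+1}=f_\theta$.
- For Theorem 2, set $Z_i=g_i$, and compare $\beta_1=0$ with $\beta_1=f_\theta$.

All other coefficients are zero. Both hypotheses are admissible, and their supports $S$ differ. After subtracting a known term, the response is $X_0g+\sigma e$ under the null and $X_0g+x_*f_\theta+\sigma e$ under the alternative.

Condition on $x\in\Omega$. The data in different intervals $I_b$ are independent. On $I_b$ we have $x_*f_\theta=\theta_b\eta X_0u\psi_b$. By Lemma 3, the alternative response is the null response with $(\zeta,e)$ translated by $\theta_b\Delta_b$. The entries of $\Delta_b$ are
$$\eta u(b\bar r\ell)/w_0,\qquad\eta d_{al}/w_a,\qquad\eta\sigma^{-1}X_0(t_j)\varrho(t_j).$$
Because $\kappa\ge4\nu+2$, we have $\ell^{-2\nu}\le m\ell$. Hence
$$\big\|1_\Omega|\Delta_b|^2\big\|_2\le C\eta^2(\ell^{-2\nu}+m\ell)\le C\eta^2m\ell.$$
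Hellinger distance decreases under measurable maps, and its square is subadditive over products. By Lemma 2, the conditional squared distance between the hypotheses is at most $C\sum_b|\Delta_b|^4$. Moreover,
$$E_{\mathbb W}\Big[1_\Omega\sum_b|\Delta_b|^4\Big]\le C\eta^4m^2\ell\le C(\rho/\rho_J^*)^4\to0.$$
The conditional distance therefore tends to zero in probability on $\Omega$, under the actual law as well. The total variation distance between the two laws of $(x,y)$ is at most $\epsilon+o(1)$, so $\liminf\mathcal R_J(\rho)\ge(1-\epsilon)/2$.

**Theorem 1(a).** Repeat this argument with $X_0=I_n$, $x_*=X_{\{1\}}$, $g=0$ and $\ell=J^{-2/(4\alpha+1)}$, comparing $\beta=0$ with $\beta_1=f_\theta$. Translate only $e$, using the entries $\eta\sigma^{-1}x_*(t_j)\psi_b(t_j)$. On $\Omega$,
$$\sum_b|\Delta_b|^4\le C\eta^4J^2\ell\le C(\rho/\rho_J^*)^4\to0.$$

**Theorem 1(b).** We compare two supports of size $n$. Let $X_0=X_{\{1,\dots,n\}}$, $X_1=X_{\{1,\dots,n-1,n+1\}}$ and $\Gamma=X_0(0)^{-1}X_1(0)$. Let $G$ be an independent $n\times n$ matrix of standard normal entries.

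The matrix $\Gamma$ is almost surely invertible. Given $x$, both $G$ and $\Gamma G$ thus have everywhere positive densities. Their conditional total variation distance, averaged over the actual law of $x$, equals $1-c_0$ for some $c_0>0$ that does not depend on $J$.

Fix $\epsilon<c_0/3$. Define $\Omega$ as before, but also require $|G|$, $|\Gamma G|$ and $|(\Gamma G)^{-1}|$ to be at most $C_0$. Choose $t_0$ and $C_0$ so that $\Pr(\Omega)\ge1-\epsilon$.

Since $\rho=o(h^\alpha)$, we can take $\ell=\epsilon_Jh^{2\alpha/(2\alpha+1)}$ with $\epsilon_J\to0$ slowly enough that
$$\ell/h\to\infty,\qquad\rho=o(\ell^{\alpha+1/2}),\qquad m\ell^{2\alpha+1}\to0,\qquad\ell^2/h\to0. \tag{C.2}$$
The last limit uses $\alpha\ge1/2$. Define $g$ as in (C.1), using only the interval $I_0$. Under hypothesis $v\in\{0,1\}$, let the coefficients of the columns of $X_v$ be $Gg$, and let all other coefficients vanish.

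Choose $\epsilon_0$ so small that the components of $Gg$ lie in $\mathcal H(\alpha,M)$ whenever $|G|\le C_0$. The levels $a\ge1$ of $g$ have total supremum norm $O((h\ell)^{\alpha/2})=o(\ell^\alpha)$. Consequently,
$$\|(Gg)_k\|_{L_2}\ge\ell^{\alpha+1/2}\{c|(G\zeta_{00})_k|-o_p(1)\},$$
which exceeds $\rho$ with probability tending to one. Each prior is thus admissible with probability at least $1-\epsilon-o(1)$.

On $\Omega$, put $u(t)=(\Gamma G)^{-1}X_0(t)^{-1}X_1(t)G-I$. Then $u(0)=0$, and $u$ satisfies the condition of Lemma 3 on $[0,t_0]$. Under hypothesis 1 the response is
$$X_0\Gamma G(g+ug)+\sigma e.$$
Expand each $u\psi_{al}$ by Lemma 3. This shows that the response equals $X_0\Gamma Gg+\sigma e$ with $(\zeta,e)$ replaced by $(I+\mathcal A)(\zeta,e)$, for a matrix $\mathcal A$ determined by $(x,G)$. The columns of $\mathcal A$ corresponding to $e$ vanish. The block column corresponding to $\zeta_{al}$ consists of
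$$u(l\delta_a),\qquad w_ad_{a'l'}/w_{a'},\qquad w_a\sigma^{-1}X_0(t_j)\Gamma G\varrho(t_j).$$
There are at most $C\ell/\delta_a$ indices at level $a$. Lemma 3 and (C.2) give
$$E_{\mathbb W}[1_\Omega|\mathcal A|^2]\le C\sum_a\frac\ell{\delta_a}(\ell+w_a^2m\delta_a)\le C\Big(\frac{\ell^2}h+m\ell^{2\alpha+1}\Big)\to0.$$

By Lemma 2, the law of $(x,y)$ under hypothesis 1 is within $\epsilon+o(1)$, in total variation, of the law of $(x,X_0\Gamma Gg+\sigma e)$. That law is within $1-c_0$ of the law of $(x,X_0Gg+\sigma e)$, which is the law under hypothesis 0. The two supports differ. Accounting for the inadmissible parts of the two priors, we conclude that
$$2\liminf\mathcal R_J(\rho)\ge c_0-3\epsilon>0.\qquad\square$$
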